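# CERTIFYING ARBITRARY VERIFIED SETS FROM GAUSSIAN MEASUREMENTS: A HALF-DIMENSION INEQUALITY AND THE ASYMPTOTICALLY HARDEST TASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier can return a safe parameter set of any shape. We ask how far inside that set a parameter $\theta$ must lie before an observation $Y\sim N(\theta,I_d)$ can certify it. A confidence ball needs a margin of about $2\sqrt d$, and no procedure that protects task selection does asymptotically better. We prove that every *fixed* task admits a rule obeying the chi-square Chernoff bound with the dimension halved. At fixed error levels, a margin of $\sqrt{2d}+O(1)$ therefore suffices, with no assumption on the set. For fixed $d\ge2$ and growing margin $D$, we then determine the worst-case error trade-off up to a factor $1+o(1)$, in the range where both errors are exponentially small in $D^2$. Among all pairs of sets at distance $D$, a point and the exterior of the ball around it are asymptotically the hardest to distinguish. For growing $d$ and fixed errors, a coding construction shows that a margin of $\sqrt{8d/7}$ can be insufficient. The exact constant in that regime remains open. The results assume known covariance and make no claim of efficient computation.

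## 1 INTRODUCTION

Knowing where a controller is safe does not tell us how many measurements will show that the system is there. One can always form a confidence ball and check that it lies in the verified set. If the task was chosen before measuring, a test designed for that task may need less data.

Anonymous (2027) demonstrates such a gain for one uncertain parameter by calibrating at the endpoints of finitely many intervals. That paper also shows that its boundary argument fails in two dimensions, and leaves better multivariate methods open. It is not evident that a general gain survives. Known improvements on confidence balls exploit structure in the hypotheses, such as convexity, smoothness or small entropy. A set produced by contact dynamics and learned feedback need have none of these.

We study the problem over all sets, with two main results.

First, the gain is universal. For any two sets at distance $D\ge\sqrt{2d}$, some test has total error at most
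$$\left(\frac{eD^2}{2d}\right)^{d/4}e^{-D^2/8}.$$
This is the Chernoff bound for a confidence ball of radius $D/2$, with $d/2$ degrees of freedom in place of $d$. It comes from a differential inequality along the heat flow. In high dimension, fixing the task saves asymptotically at least half of the worst-case number of measurements.

Second, we solve the extremal problem asymptotically in fixed dimension. For $d\ge2$ and exponentially small errors, no arrangement of components, holes or corners is harder to certify than a single unsafe point or a single safe ball. This holds including the leading constant.

**Scope.** Measurements are Gaussian with known covariance. Rules may be randomized and may depend on the set and the target margin. All optimality statements concern the worst case over sets, and particular sets can be much easier. As $d\to\infty$, we locate the squared margin between $8d/7$ and $2d$ but do not close that gap.

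## 2 THE CERTIFICATION PROBLEM UNDER TWO CONTRACTS

After whitening, we observe $Y=\theta+Z$ with $Z\sim N(0,I_d)$. Let $S\subseteq\mathbb R^d$ be the verified set, and put
$$S_D=\{\theta:\operatorname{dist}(\theta,S^c)\ge D\}.$$
With $n$ readings of coordinate variance $s^2$ and physical clearance $\Delta$, we have $D^2=n\Delta^2/s^2$. Squared margins are thus proportional to sample sizes.

A rule is a measurable acceptance probability $\psi:\mathbb R^d\to[0,1]$. It has *level* $\delta$ and *miss probability* at most $\beta$ at margin $D$ if
$$\sup_{\theta\notin S}\mathbb E_\theta\psi\le\delta,\qquad \sup_{\theta\in S_D}\mathbb E_\theta(1-\psi)\le\beta .$$
Let $\beta_d(\delta,D)$ be the supremum over $S$ of the smallest miss probability at level $\delta$. The *universal margin* is
$$D_d(\delta,\beta)=\inf\{D:\beta_d(\delta,D)\le\beta\}.$$
Write $F(r)=\mathbb P\{|Z|>r\}$ and $\chi_d=F^{-1}$. Let $\omega$ be the area of the unit sphere in $\mathbb R^d$.

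For a finite nonnegative measure $\mu$, let $|\mu|$ be its mass and $f_\mu$ the density of $\mu*N(0,I_d)$. Define the overlap
$$O(\mu,\nu)=\int\min(f_\mu,f_\nu).$$
Standard minimax duality turns overlap bounds into rules.

**Lemma 1 (From overlaps to rules).** *Let $p,\lambda>0$ with $p+\lambda=1$. Suppose $O(\mu,\nu)\le C|\mu|^p|\nu|^\lambda$ for all finitely supported $\mu$ on $S^c$ and $\nu$ on $S_D$. Then for every $\delta\in(0,1)$, some level-$\delta$ rule has miss probability $\beta$ satisfying*
$$(\delta/p)^p(\beta/\lambda)^\lambda\le C .$$

A *shared procedure* makes a stronger promise. It assigns an acceptance region $A(S)$ to every set so that, for every $\theta$,
$$\mathbb P_\theta\{Y\in A(S)\text{ for some }S\not\ni\theta\}\le\delta .$$
This permits choosing the task after measuring, and it includes containment of any confidence set. Auxiliary randomness is allowed. We read the display as an outer probability, and assume that acceptance of a ball is jointly measurable in the data and its center.

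**Proposition 2 (Cost of the shared contract).** *Let $\delta,\beta\in(0,1/2)$. A shared procedure of level $\delta$ with miss probability at most $\beta$ at margin $D$ for every $S$ must have*
$$D\ge\chi_d(2\delta)+\chi_d(2\beta).$$
*The confidence ball achieves $D=\chi_d(\delta)+\chi_d(\beta)$.*

Appendix A proves both statements. Table 1 compares this baseline with the results below.

Table 1: Worst-case performance over all verified sets.

| Contract | Squared margin (errors fixed, $d\to\infty$) | Equal errors $\delta=\beta$ ($d\ge2$ fixed, $D\to\infty$) |
|---|---|---|
| Shared | $(4+o(1))d$ | order $D^{d-2}e^{-D^2/8}$ |
| Fixed task | between $8d/7$ and $(2+o(1))d$ | order $D^{(d-3)/2}e^{-D^2/8}$, with the exact constant in (4) |

## 3 A HALF-DIMENSION INEQUALITY

**Theorem 3 (Universal bound).** *Let $0<\lambda\le1/2$ and $p=1-\lambda$. Let $B$ be a nonzero matrix of operator norm at most one, and put $k=\operatorname{tr}(B^\top B)$. Suppose $\mu,\nu$ are compactly supported probability measures with $|B(\theta-\theta')|\ge D$ for all $\theta\in\operatorname{supp}\mu$ and $\theta'\in\operatorname{supp}\nu$. If $x=\lambda D^2/k\ge1$, then*
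$$\int f_\mu^{\,p}f_\nu^{\,\lambda}\le\exp\left\{-\frac{pk}{2}\,(x-1-\log x)\right\}. \tag{1}$$
*Consequently, for all $d\ge1$ and $\delta,\beta\in(0,1/2)$,*
$$D_d(\delta,\beta)^2\le 2d+4\sqrt{d\ell}+4\ell,\qquad \ell=\log\frac1{4\delta\beta}. \tag{2}$$

**Why it works.** Raise the noise variance from $1$ to $t$. The integral in (1) grows at a rate set by the squared distance between the two posterior means. Independent draws from the two posteriors are always at least $D$ apart, so close means require large posterior variances. These variances may be large at individual observations, but integration by parts bounds their average. The integral must therefore grow quickly until $t=x$. Since it never exceeds one, it started small. Appendix A.3 gives the proof.

For $d=100$ and $\delta=\beta=0.05$, (2) gives $D^2\le305$. Every shared procedure needs $D^2>470$.

The matrix $B$ handles unequal measurement precision. For noise covariance $\Sigma$ and Euclidean clearance, whiten and take $B=\Sigma^{1/2}/\|\Sigma\|^{1/2}$. The sufficient squared clearance becomes
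$$2\operatorname{tr}\Sigma+4\sqrt{\ell\,\|\Sigma\|\operatorname{tr}\Sigma}+4\ell\|\Sigma\|,$$
which does not involve the ambient dimension.

### 3.1 WHAT THE GAIN REQUIRES OF A RULE

Tuning a common radius $z$ in the rule $\operatorname{dist}(Y,S^c)>z$ cannot deliver the gain. Let $S$ consist of a ball of radius $D$ and, far away, a very large ball with its center removed. In the limit, validity at the puncture forces $z\ge\chi_d(\delta)$. Power at the center of the first ball forces $D\ge z+\chi_d(\beta)$. This is the confidence-ball margin again.

A family of regions that grows with $S$ cannot deliver it either. For such a family, every false claim at $\theta$ implies $Y\in A(\mathbb R^d\setminus\{\theta\})$. Fixed-task validity then implies shared validity, and Proposition 2 applies. To beat that bound, verifying more parameters must sometimes *remove* accepted observations.

### 3.2 INTERVALS FOR A LIPSCHITZ TASK COST

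The same gain holds for estimating a cost, without smoothness or convexity.

**Corollary 4.** *Let $J:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, let $D^2\ge2d$, and put $H=(eD^2/2d)^{d/4}e^{-D^2/8}$. For every integer $m\ge1$, there is a randomized interval of length at most $(1+1/m)D$ that contains $J(\theta)$ with probability at least $1-(m/2+2)H$ for every $\theta$.*

At any fixed confidence level, taking $m=d$ gives length $(1+o(1))\sqrt{2d}$. Projecting the confidence ball guarantees only $(2+o(1))\sqrt d$.

## 4 THE HARDEST VERIFIED SET

Consider $S=\mathbb R^d\setminus\{0\}$ and the rule $|Y|>r$. Its level is $F(r)$, and its miss probability is
$$G(r)=\mathbb P\{|Z+De_1|\le r\}.$$
For the open ball of radius $D$ and the rule $|Y|\le r$, the two errors are exchanged. These two tasks determine the worst case over all sets.

**Theorem 5 (A point against a sphere is asymptotically extremal).** *Fix $d\ge2$ and $\lambda_0\in(0,1/2)$. As $D\to\infty$, uniformly over $r\ge\lambda_0D$ with $F(r)\ge G(r)$,*
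$$\beta_d\big(F(r),D\big)=(1+o(1))\,G(r),\qquad \beta_d\big(G(r),D\big)=(1+o(1))\,F(r). \tag{3}$$
*In particular, the smallest common value of $\delta$ and $\beta$ attainable for every $S$ is*
$$(1+o(1))\sqrt{\frac{2\omega}{\pi}}\;(16\pi)^{-(d-1)/4}\,D^{(d-3)/2}\,e^{-D^2/8}. \tag{4}$$

**Why it works.** Errors concentrate near segments of length $D$ that join the two hypotheses. Choose the point a fixed fraction of the way along each segment. These points lie on a hypersurface, and the overlap is controlled by its area together with the prior mass at the endpoints.

Only segments ending at an atom of a limiting prior contribute at leading order. At equal errors, for example, two diffuse priors can be in contact with positive probability only along orthogonal spheres. Such pairs of spheres have total dimension $d-2$ and sweep out no area. Each atom sweeps out at most one sphere, and different atoms compete for the opposing mass. Appendix B gives the complete proof.

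### 4.1 WHAT CHANGES IN HIGH DIMENSION

At fixed errors, a single unsafe point needs a margin of only order $d^{1/4}$ (Ingster & Suslina, 2003). Sets built from codes are much harder.

**Theorem 6 (Growing dimension).** *For fixed $\delta,\beta\in(0,1/2)$,*
$$\frac87\le\liminf_{d\to\infty}\frac{D_d(\delta,\beta)^2}{d}\le\limsup_{d\to\infty}\frac{D_d(\delta,\beta)^2}{d}\le2 .$$
*Moreover, $D_d(0.05,0.05)^2\ge2d$ for every $d\le100$.*

Since $|Y-\theta|\approx\sqrt d$, a task can be impossible to certify even when the estimation error is smaller than the clearance. The last assertion shows that the term $2d$ in (2) is needed in moderate dimensions. Appendix C gives both constructions.

## 5 RELATED WORK AND LIMITS OF THE CONTRIBUTION

**Testing separated sets.** The closest general bound we know is Theorem 3.3 of Blanchard et al. (2018). In our notation it reads $D^2\le4d+8\sqrt{dv}+8v$ for $\delta=\beta=e^{-v}$. It is stated for convex nulls, although its confidence-ball proof applies to any set. Bound (2) implies the same formula with $d/2$ in place of $d$. Their orthant example needs margin $\sqrt d$ up to logarithmic factors.

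Testing through the closest pair of mixtures goes back to Le Cam and Birgé (see Le Cam, 1986). Goldenshluger et al. (2015) construct nearly optimal tests for convex hypotheses and aggregate them. Li et al. (2016) obtain error exponents for separated parametric families. Our contribution is to bound the mixture problem from distance and dimension alone, and to find its asymptotic extremizer beyond the exponent.

**Heat flow and geometry.** The posterior identities in Appendix A are Tweedie's formulas (Efron, 2011). The dissipation of divergences along heat flow is also standard. Luise & Savaré (2021) use heat flow to show that nearby measures become statistically close. Inequality (1) runs in the opposite direction. The tangent-ball estimate in Appendix B is familiar from sets of positive reach (Federer, 1959). The orthogonal spheres are Lenz's configuration from the unit-distance problem (see Erdős, 1960).

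**Coding.** The threshold $\sqrt{2d}$ is a Euclidean analogue of the Johnson radius. Alrabiah & Guruswami (2026) compare posterior samples with the minimum distance to derive rate bounds for binary codes. There, all codewords are mutually separated, whereas our sets have no internal separation. Our lower bound combines Gilbert's counting argument, the lifting of codes to periodic sets (Conway & Sloane, 1999), and soft covering (Wyner, 1975; Han & Verdú, 1993). Hiding a coset in Gaussian noise is also the mechanism of lattice wiretap codes (Ling et al., 2014).

## 6 CONCLUSION

Under Gaussian measurements, the benefit of fixing a task in advance survives arbitrary geometry. It halves the dimension in the general error bound. In fixed dimension $d\ge2$ with exponentially small errors, the worst case is asymptotically one puncture or one ball. The high-dimensional constant in $[8/7,2]$ and efficient preparation of the rules remain open.

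## A PROOFS OF THE UNIVERSAL BOUNDS

### A.1 Proof of Lemma 1

We may assume $S_D\neq\emptyset$. The smallest miss probability is
$$\min_\psi\ \sup_{\mu,\nu}\left\{\int(1-\psi)f_\nu+\int\psi f_\mu-\delta|\mu|\right\},$$
where $\mu$ and $\nu$ are finitely supported on $S^c$ and $S_D$, and $|\nu|=1$. Rules form a weak-* compact convex subset of $L^\infty$. The objective is affine in $(\mu,\nu)$, and affine and continuous in $\psi$. The minimax theorem (Fan, 1953) therefore allows exchanging the minimum and supremum. The value is $\sup_{\mu,\nu}\{O(\mu,\nu)-\delta|\mu|\}$.

Define $b$ by $(\delta/p)^p(b/\lambda)^\lambda=C$. The weighted arithmetic–geometric mean inequality gives $C|\mu|^p\le\delta|\mu|+b$. Hence the value is at most $b$. ∎

### A.2 Proof of Proposition 2

The upper bound is the triangle inequality. For the lower bound, suppose $D<\chi_d(2\delta)+\chi_d(2\beta)$. Choose $r,r'\ge0$ with $r+r'=D$, $F(r)>2\delta$ and $F(r')>2\beta$.

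Take four independent variables: $y$ uniform on a large cube, $U$ uniform on the unit sphere, and $R,R'$ distributed as $|Z|$ conditioned to exceed $r,r'$ respectively. Put $\theta=y-RU$ and $\theta'=y+R'U$, so that $|\theta-\theta'|>D$. Let $P$ be the probability that the observation $y$ certifies the open ball of radius $D$ about $\theta'$.

As the cube grows, drawing $\theta$ uniformly and setting $y=\theta+RU$ changes the joint law by $o(1)$ in total variation. Given $\theta$, the observation is then $N(\theta,I_d)$ conditioned on an event of probability $F(r)$, and the certificate is false. Thus $P\le\delta/F(r)+o(1)$.

Drawing $\theta'$ uniformly instead gives $1-P\le\beta/F(r')+o(1)$. Both fractions are below $1/2$, a contradiction. ∎

### A.3 Proof of Theorem 3

Let $f,g$ be the densities of $\mu*N(0,tI_d)$ and $\nu*N(0,tI_d)$. Put
$$q=f^pg^\lambda,\quad H(t)=\int q,\quad a=\nabla\log f,\quad b=\nabla\log g,\quad h=pa+\lambda b=\nabla\log q .$$
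Under $\mu$, the posterior at $y$ has mean $y+ta$ and covariance $tI+t^2\nabla a$. The same holds under $\nu$ with $b$. By compact support, $a$ and $b$ have bounded derivatives and $q$ has Gaussian tails, locally uniformly in $t>0$. This justifies the differentiations and integrations by parts below.

The heat equation gives $\partial_t\log f=(\operatorname{div}a+|a|^2)/2$, and likewise for $g$. Since $\int q\operatorname{div}h=-\int q|h|^2$,
$$H'(t)=\frac12\int q\left(p|a|^2+\lambda|b|^2-|h|^2\right)=\frac{p\lambda}2\int q\,|a-b|^2. \tag{5}$$

Fix $y$ and draw $\Theta,\Theta'$ independently from the two posteriors. Let $V,V'\ge0$ be the traces of the covariances of $B\Theta$ and $B\Theta'$. Separation and $p\ge\lambda$ give
$$
\begin{aligned}
D^2\le\mathbb E|B(\Theta-\Theta')|^2&=t^2|B(a-b)|^2+V+V'\\
&\le t^2|a-b|^2+\frac{pV+\lambda V'}{\lambda}\\
&=t^2|a-b|^2+\frac{tk+t^2\operatorname{tr}\big(B(\nabla h)B^\top\big)}{\lambda}.
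\end{aligned}
$$
Multiply by $q$ and integrate. The trace term contributes a positive multiple of
$$\int q\operatorname{tr}\big(B(\nabla h)B^\top\big)=-\int q|Bh|^2\le0.$$
Together with (5), this yields
$$\frac{H'(t)}{H(t)}\ge\frac{p\lambda}2\left(\frac{D^2}{t^2}-\frac k{\lambda t}\right)=\frac{pk}2\left(\frac x{t^2}-\frac1t\right).$$
Integrating over $[1,x]$ gives $\log H(x)-\log H(1)\ge pk(x-1-\log x)/2$. Hölder's inequality gives $H(x)\le1$, which proves (1).

Now take $B=I_d$ and $\lambda=1/2$, so that $x=D^2/2d$. Since $\min(f,g)\le\sqrt{fg}$, Lemma 1 gives
$$4\delta\,\beta_d(\delta,D)\le\exp\{-d(x-1-\log x)/2\}.$$
Put $u=2\ell/d$ and $x=1+\sqrt{2u}+u$. Then $\log x\le\sqrt{2u}$, so $x-1-\log x\ge u$. This proves (2). ∎

### A.4 Proof of Corollary 4

For $t\in(D/m)\mathbb Z$, the sets $\{J\le t\}$ and $\{J\ge t+D\}$ are at distance at least $D$. Theorem 3 and Lemma 1 give a test between them, reporting "low" or "high", with each error at most $H/2$. Retain a value $j$ if:

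1. $|j-J(Y)|\le D$;
2. the test at the grid point in $[j,j+D/m)$ reports low;
3. every test at a grid point in $[j-2D,j-D]$ reports high.

The true value $J(\theta)$ fails with probability at most $F(D)+(m+2)H/2$. The chi-square Chernoff bound gives $F(D)\le H$.

Two retained values $j<j'$ satisfy $j'-j\le2D$. If also $j'-j\ge D+D/m$, the grid point in $[j,j+D/m)$ lies in $[j'-2D,j'-D]$, and its test must report both answers. The convex hull of the retained values therefore has the stated length. ∎

## B PROOF OF THE EXTREMAL THEOREM

Throughout, $d\ge2$ is fixed, $\lambda\in[\lambda_0,1/2]$ and $p=1-\lambda$. Put
$$c(x,x')=px+\lambda x',\qquad\Omega=\omega\lambda^{d-1},$$
$$K=\frac{(\Omega D^{d-1})^p\,(2\pi\lambda)^{\lambda(d-1)/2}}{(2\pi)^{d/2}\,p\lambda D}\;e^{-p\lambda D^2/2}.$$

**Proposition 7.** *As $D\to\infty$,*
$$O(\mu,\nu)\le(1+o(1))\,K\,|\mu|^p|\nu|^\lambda,$$
*uniformly over $\lambda\in[\lambda_0,1/2]$ and finitely supported measures whose supports are at distance at least $D$.*

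Section B.1 proves the limiting geometric inequality. Sections B.2 and B.3 deduce Proposition 7, and Section B.4 deduces Theorem 5.

### B.1 The area of the contact set

Let $X,X'$ be compact sets at distance at least one. Define their contact set and its area measure by
$$C=\{(x,x')\in X\times X':|x-x'|=1\},\qquad\sigma(E)=\mathcal H^{d-1}\big(c(E\cap C)\big),$$
where $\mathcal H^{d-1}$ is Hausdorff measure, normalized as surface area.

**Lemma 8.** *The set function $\sigma$ is a finite Borel measure. Let $\alpha,\alpha'$ be probability measures on $X,X'$. If $I,J$ run over the half-open cubes of any translated dyadic grid, then as the mesh tends to zero,*
$$\limsup\sum_{I,J}\alpha(I)^p\,\alpha'(J)^\lambda\,\sigma(I\times J)^p\le\Omega^p .$$

*Proof.* **Finiteness.** If $c(x,x')=c(z,z')=w$ for two pairs in $C$, then
$$1\le|x-z'|\le|x-w|+|w-z'|=\lambda+p=1.$$
Equality places $w$ on the segment $[x,z']$, which forces $z'=x'$ and $z=x$. Thus $c$ is a homeomorphism of $C$ onto its image, and $\sigma$ is a Borel measure.

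For any two pairs in $C$, put $w=c(x,x')$, $w+v=c(z,z')$ and $n=x'-x$. The triangle inequality gives $|w+v-x|\ge\lambda$ and $|w+v-x'|\ge p$. Since $x=w-\lambda n$ and $x'=w+pn$, expanding gives $|\langle v,n\rangle|\le|v|^2/(2\lambda)$.

Cover $C$ by finitely many pieces on which $|v|\le\lambda/2$ and $n$ is within $1/4$ of a fixed unit vector $e$. On each piece $|\langle v,e\rangle|\le|v|/2$. Its image is therefore a Lipschitz graph over a bounded subset of $e^\perp$, and has finite area.

**A bound for each part of $C$.** For Borel $E\subseteq C$, let $T(E)$ be the limit superior in the lemma with $\sigma$ restricted to $E$. Then $T$ is monotone and finitely subadditive. Write
$$\alpha(I)^p\alpha'(J)^\lambda=\alpha(I)^{p-\lambda}\big(\alpha(I)\alpha'(J)\big)^\lambda.$$
Hölder's inequality gives $T(E)\le\sigma(E)^p$. As $\sigma$ is finite, $T$ is therefore countably subadditive, and $T(E)$ is the supremum of $T$ over compact subsets of $E$.

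For compact $E$, apply Hölder's inequality only to the cells meeting $E$ and let the mesh vanish. This gives
$$T(E)\le\Big(\sup_{(x,x')\in E}\alpha\{x\}\Big)^{p-\lambda}(\alpha\otimes\alpha')(E)^\lambda\,\sigma(E)^p, \tag{6}$$
where the first factor is one if $p=\lambda$. By inner approximation, (6) holds for all Borel $E\subseteq C$.

**Contacts with an atom.** Let $A,A'$ be the total atomic masses of $\alpha,\alpha'$. For an atom $x$ of $\alpha$, let $W_x$ consist of the points of $X'$ at distance one from $x$, excluding atoms of $\alpha'$ and points at distance one from another atom of $\alpha$.

The excluded points lie in countably many points and $(d-2)$-spheres. Since $d\ge2$, the corresponding pairs are $\sigma$-null. The sets $W_x$ are disjoint, and $c(\{x\}\times W_x)$ lies on a sphere of radius $\lambda$. By (6) and Hölder's inequality, pairs whose first coordinate is an atom contribute at most
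$$\Omega^p\sum_x\alpha\{x\}^p\,\alpha'(W_x)^\lambda\le\Omega^pA^p(1-A')^\lambda.$$
If $p>\lambda$, all other pairs contribute zero by (6), and the lemma follows.

If $p=\lambda=1/2$, the same argument applies to atoms of $\alpha'$. By Cauchy–Schwarz, the two contributions total at most
$$\Omega^{1/2}\left(\sqrt{A(1-A')}+\sqrt{A'(1-A)}\right)\le\Omega^{1/2}.$$
Let $C_0$ be the set of pairs in $C$ with neither coordinate an atom. By (6), it remains to split $C_0$ into a $\sigma$-null set and an $(\alpha\otimes\alpha')$-null set.

**Contacts without an atom.** Start with the nonatomic part of $\alpha$. Successively for $j=1,\dots,d-1$, remove its restriction to all $j$-dimensional round spheres of positive remaining mass. At stage $j$, distinct $j$-spheres intersect in a set of zero remaining mass, so only countably many are removed.

This expresses the nonatomic part as $\alpha_\infty+\sum_i\alpha_i$. The measure $\alpha_\infty$ charges no sphere. Each $\alpha_i$ is carried by a sphere $\Sigma_i$ of dimension $j_i\ge1$ and charges no sphere of smaller dimension.

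Let $\Sigma_i^*$ be the set of points at distance one from every point of $\Sigma_i$. If $x'\notin\Sigma_i^*$, the unit sphere about $x'$ is $\alpha_i$-null. By Fubini's theorem, $C_0$ is contained in $\bigcup_i\Sigma_i\times\Sigma_i^*$ up to an $(\alpha\otimes\alpha')$-null set.

The points of $\Sigma_i^*$ lie at a fixed distance from the center of $\Sigma_i$, in the orthogonal affine space of dimension $d-j_i-1$. Hence $\Sigma_i^*$ is finite or is a sphere of dimension $d-j_i-2$. In the first case, $C_0\cap(\Sigma_i\times\Sigma_i^*)$ is $(\alpha\otimes\alpha')$-null. In the second, $\Sigma_i\times\Sigma_i^*$ is a smooth manifold of dimension $d-2$, and so is $\sigma$-null. ∎

### B.2 Supports of diameter $O(D)$

We start with a pointwise bound. Draw $\Theta,\Theta'$ independently from $\mu/|\mu|$ and $\nu/|\nu|$. Use $\min(f_\mu,f_\nu)\le f_\mu^pf_\nu^\lambda$, Jensen's inequality with exponent $p/\lambda\ge1$, and the identity
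$$p|y-\theta|^2+\lambda|y-\theta'|^2=p\lambda|\theta-\theta'|^2+|y-c(\theta,\theta')|^2.$$
They give
$$\min(f_\mu,f_\nu)(y)\le\frac{|\mu|^p|\nu|^\lambda}{(2\pi)^{d/2}}\left[\mathbb E\exp\left(-\frac p2|\Theta-\Theta'|^2-\frac{|y-c(\Theta,\Theta')|^2}{2\lambda}\right)\right]^\lambda. \tag{7}$$

We now prove Proposition 7 for supports in a common cube of side $LD$, with $L$ fixed. It suffices to show that every sequence of nonzero instances with $D\to\infty$ has a subsequence obeying the bound.

Translate the cubes to the origin and rescale by $1/D$. Along a subsequence, $\lambda$ converges, the supports converge in Hausdorff distance to compact sets $X,X'$, and the normalized measures converge weakly to $\alpha,\alpha'$. Define $C$ and $\sigma$ using the limiting $\lambda$. We suppress the sequence index, and expressions in the limit use the limiting $\lambda$ and $p$.

Translate the dyadic grid so that its hyperplanes are null for $\alpha$, $\alpha'$ and both marginals of $\sigma$. Fix a grid level with cube diameter $\eta<\lambda_0/4$. Let $\mu_I,\nu_J$ be the restrictions to $DI,DJ$. We claim that
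$$\limsup\frac{O(\mu_I,\nu_J)}{K|\mu|^p|\nu|^\lambda}\le\frac{\alpha(I)^p\,\alpha'(J)^\lambda\,\sigma(I\times J)^p}{\tau\,\Omega^p},\qquad\tau=1-\frac{3\eta}\lambda. \tag{8}$$
We may assume both restrictions are nonzero. Write $f=f_{\mu_I}$ and $g=f_{\nu_J}$. Let $\Gamma=c(C\cap(\bar I\times\bar J))$, and let $\Gamma_\varepsilon$ be its $\varepsilon$-neighborhood, where $\varepsilon<\eta$.

**Away from contacts.** By compactness there is $\kappa>0$ such that, eventually, every rescaled support pair in $I\times J$ has either $|x-x'|^2\ge1+\kappa$ or $c(x,x')\in\Gamma_{\varepsilon/2}$. Outside $D\Gamma_\varepsilon$, (7) therefore gives
$$\min(f,g)\le|\mu|^p|\nu|^\lambda e^{-(p\lambda+\kappa')D^2/2}$$
for some $\kappa'>0$. Use this within distance $D$ of the supporting cube, and the Gaussian decay in (7) beyond it. The integral outside $D\Gamma_\varepsilon$ is $o(K)|\mu|^p|\nu|^\lambda$. This proves (8) if $\Gamma$ is empty.

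**Near contacts.** Otherwise choose $(x_0,x_0')\in C\cap(\bar I\times\bar J)$, and put $e=x_0'-x_0$. The set $D\Gamma_\varepsilon$ lies in the ball of radius $2\eta D$ about $Dc(x_0,x_0')$. The two posterior means lie in $D\bar I$ and $D\bar J$. On that ball, consequently,
$$\partial_e\log f\le-\tau\lambda D,\qquad\partial_e\log g\ge\tau pD.$$
Along any chord parallel to $e$, $\min(f,g)$ decays from its maximum at these two exponential rates or faster. Its integral on the chord is at most that maximum times
$$\frac1{\tau\lambda D}+\frac1{\tau pD}=\frac1{\tau p\lambda D}.$$

Let $\Pi$ be orthogonal projection onto $e^\perp$. By (7), the maximum on the chord above $z\in e^\perp$ is at most
$$(2\pi)^{-d/2}|\mu_I|^p|\nu_J|^\lambda e^{-p\lambda D^2/2}\,W(z)^\lambda,\qquad W(z)=\mathbb Ee^{-|z-\Pi c(\Theta,\Theta')|^2/2\lambda}.$$
Since $\int W=(2\pi\lambda)^{(d-1)/2}$, Hölder's inequality gives
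$$\int_{D\Pi\Gamma_\varepsilon}W^\lambda\le\big(D^{d-1}\mathcal H^{d-1}(\Pi\Gamma_\varepsilon)\big)^p\,(2\pi\lambda)^{\lambda(d-1)/2}.$$
Let $D\to\infty$ and then $\varepsilon\downarrow0$. The normalized masses tend to $\alpha(I)$ and $\alpha'(J)$. Because $\Gamma$ is compact,
$$\mathcal H^{d-1}(\Pi\Gamma_\varepsilon)\downarrow\mathcal H^{d-1}(\Pi\Gamma)\le\mathcal H^{d-1}(\Gamma)=\sigma(I\times J).$$
This proves (8).

For nonnegative numbers, $\min(\sum a_i,\sum b_j)\le\sum_{i,j}\min(a_i,b_j)$. Hence $O(\mu,\nu)\le\sum_{I,J}O(\mu_I,\nu_J)$. Sum (8) over the finitely many pairs, let $\eta\downarrow0$, and apply Lemma 8. This proves the bounded case.

### B.3 Arbitrary supports

Partition space into cubes of side $D$, indexed by $i\in\mathbb Z^d$, with restrictions $\mu_i,\nu_i$. For large $D$,
$$O(\mu_i,\nu_{i+h})\le w(h)\,K\,|\mu_i|^p|\nu_{i+h}|^\lambda,$$
where $w(h)=2$ for $|h|\le\sqrt d+2$ and $w(h)=e^{-|h|}$ otherwise. The first case follows from B.2. In the second, the two cubes are at distance at least $(|h|-\sqrt d)D$, and $c(\Theta,\Theta')$ lies in a cube of side $D$. Integrating (7) gives the factor
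$$(D+\sqrt{2\pi})^d\,e^{-p\lambda(|h|-\sqrt d)^2D^2/2},$$
which is at most $e^{-|h|}K$ for large $D$, uniformly in $h$ and $\lambda$.

Group the cubes into blocks $Q$ of side $LD$, with $L$ an integer and a uniformly random integer offset. Then
$$O(\mu,\nu)\le\sum_QO(\mu_Q,\nu_Q)+\sum_{i,j\text{ in different blocks}}O(\mu_i,\nu_j).$$
Indices $i$ and $i+h$ are separated with probability at most $\|h\|_1/L$. Apply B.2 to each block, average over offsets, and use Hölder's inequality in both sums:
$$O(\mu,\nu)\le\Big(1+o(1)+\frac1L\sum_h\|h\|_1w(h)\Big)K|\mu|^p|\nu|^\lambda.$$
Letting $D\to\infty$ and then $L\to\infty$ proves Proposition 7. ∎

### B.4 Proof of Theorem 5

Compare the point prior at the origin with the uniform prior on the sphere of radius $D$. The likelihood ratio increases with $|y|$. Applying the Neyman–Pearson lemma to the punctured space and to the open ball gives
$$\beta_d(F(r),D)\ge G(r),\qquad\beta_d(G(r),D)\ge F(r).$$

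Uniformly for $r/D$ in a compact subset of $(0,1)$,
$$F(r)\sim\frac{\omega\,r^{d-2}e^{-r^2/2}}{(2\pi)^{d/2}},\qquad G(r)\sim\Big(\frac rD\Big)^{(d-1)/2}\frac{e^{-(D-r)^2/2}}{\sqrt{2\pi}\,(D-r)}. \tag{9}$$
The first formula follows by polar integration. For the second, condition on the last $d-1$ coordinates $z$ of $Z$. The conditional probability divided by $\mathbb P\{Z_1>D-r\}$ is at most one, and equals $\exp\{-(D-r)|z|^2/2r\}+o(1)$. This exponential has Gaussian mean $(r/D)^{(d-1)/2}$, so dominated convergence applies.

The ratio $F/G$ decreases in $r$. By (9), it equals one at a point $r_*=D/2+O(\log D/D)$. For $\lambda_0D\le r\le r_*$, set $\lambda=\min(r/D,1/2)$, so that $r=\lambda D+o(1)$. Since
$$pr^2+\lambda(D-r)^2=p\lambda D^2+(r-\lambda D)^2,$$
substitution of (9) gives
$$\big(F(r)/p\big)^p\big(G(r)/\lambda\big)^\lambda=(1+o(1))K.$$
Proposition 7 and Lemma 1 now give the first upper bound in (3). Exchanging $\mu$ and $\nu$ in Proposition 7 gives the second.

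At $r=r_*$, both errors are $(1+o(1))K/2$ with $\lambda=1/2$. The puncture admits no smaller common error, and Lemma 1 attains $(1+o(1))K/2$ for every set. Evaluating $K/2$ gives (4). ∎

## C PROOF OF THE HIGH-DIMENSIONAL BOUNDS

The upper bound in Theorem 6 follows from (2). Both lower bounds use periodic sets.

### C.1 Reduction to a binary channel

For $a>0$, consider the channel taking $b\in\{0,1\}$ to $ab+Z_1$ modulo $2a$. By Poisson summation, its output density relative to the uniform law is
$$\rho_b(y)=1+2\sum_{j\ge1}(-1)^{bj}\gamma^{j^2}\cos(\pi jy/a),\qquad\gamma=e^{-\pi^2/2a^2}.$$
Expectations below are taken under that uniform law.

Lift a distribution on $\{0,1\}^d$ to the prior $\theta=ab+2aU$, where $U$ is independent and uniform on $\{1,\dots,L\}^d$. Two sets of words at Hamming distance at least $m$ lift to sets at Euclidean distance at least $a\sqrt m$.

As $L\to\infty$, the total variation between two lifted Gaussian mixtures tends to that between the corresponding channel outputs. Indeed, for $\varphi\in L^1(\mathbb R^d)$, the norm of $L^{-d}\sum_u\varphi(\cdot-2au)$ tends to the $L^1$ norm of its periodization over one cell. This is immediate for compactly supported $\varphi$, and follows in general by approximation.

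Take $S$ to be the complement of the first lifted support. If the two channel outputs have total variation $v$, it follows that
$$\delta+\beta_d(\delta,a\sqrt m)\ge1-v. \tag{10}$$

### C.2 The constant $8/7$

Take $a=2$, so that $\gamma<0.2913$, and put $w=\rho_0-1$. The Fourier series gives $\mathbb Ew=0$, $|w|\le0.6$ and $\mathbb Ew^2\le0.17$. Also $\mathbb Ew^3\ge0$, because all Fourier coefficients are nonnegative. For uniform input, the mutual information $\mathcal I$ in nats satisfies
$$
\begin{aligned}
\mathcal I\le\mathbb E[\rho_0\log\rho_0]&=\sum_{n\ge2}\frac{(-1)^n\,\mathbb Ew^n}{n(n-1)}\\
&\le0.17\left(\frac12+\frac{0.6^2}{12}+\frac{0.6^3}{20}+\frac{0.6^4}{30(1-0.6)}\right)<0.094.
\end{aligned}
$$

We use the following soft-covering theorem (Wyner, 1975; Han & Verdú, 1993). Fix a memoryless channel and an input law with mutual information $\mathcal I<R$. Draw $\lceil e^{Rd}\rceil$ independent words from the product input law. The output of a uniformly selected word then approaches the product output law, in expected total variation, as $d\to\infty$.

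Take $R=0.0944$, and fix codebooks $\mathcal C_d$ for which this total variation tends to zero. The fraction of binary words within Hamming distance $2d/7$ of $\mathcal C_d$ is at most
$$\lceil e^{Rd}\rceil\exp\left\{-d\left(\tfrac27\log\tfrac47+\tfrac57\log\tfrac{10}7\right)\right\}\le\lceil e^{Rd}\rceil e^{-0.0948d}\longrightarrow0.$$
The uniform law on the remaining words is therefore within $o(1)$ of the uniform law on the whole cube. Its channel output is within $o(1)$ of the output of $\mathcal C_d$. By (10), with $m=2d/7$,
$$\delta+\beta_d\big(\delta,\sqrt{8d/7}\big)\ge1-o(1).$$
Since $\delta+\beta<1$, we obtain $D_d(\delta,\beta)^2\ge8d/7$ for all large $d$.

### C.3 Dimensions up to 100

Take $a=\sqrt2$ and compare the all-zero word with the all-one word, so that $m=d$. Write $\rho_0=A+u$ and $\rho_1=A-u$. Now $\gamma<0.08481$, which gives $A\ge0.999$, $|u|\le0.17$ and $\mathbb Eu^2\le0.0144$. Hence
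$$\mathbb E\sqrt{\rho_0\rho_1}=1-\mathbb E\frac{u^2}{A+\sqrt{A^2-u^2}}\ge1-\frac{0.0144}{1.98}>0.9927.$$
For $d\le100$, the Hellinger affinity of the product outputs exceeds $0.9927^{100}>0.48$. Their total variation is at most $\sqrt{1-0.48^2}<0.88$. By (10), $\beta_d(0.05,\sqrt{2d})>0.07$, so $D_d(0.05,0.05)^2\ge2d$. ∎
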